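# A short proof of the monotonic chain of group subproblem bounds in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Maggioni, Allevi and Bertocchi showed that, for a multistage mixed-integer stochastic program with finitely many scenarios, the group subproblem bounds $MEGSO(k,R)$ are nondecreasing in the group size $k$ and lie between the wait-and-see value and the optimal value. We give a short proof of this theorem, for arbitrary positive scenario probabilities and any number $R$ of reference scenarios. Wrong scenarios are disclosed to the decision maker in random order, and $MEGSO(k,R)$ is the best expected cost when $k$ non-reference candidates remain. The whole chain then says that information can be ignored. We also show that monotonicity in $R$, stated in the same paper, can fail when the probabilities are unequal. We determine exactly the group sizes and probabilities for which it holds for every program.

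**Keywords** Multistage stochastic programming · Group subproblems · Lower bounds · Value of information · Midzuno sampling

## 1 Introduction

When a scenario tree is too large for a stochastic program to be solved, a lower bound can be obtained by solving the program on small groups of scenarios and averaging the results. Larger groups cost more, so one wants a guarantee that they never give a worse bound.

For two stages, the wait-and-see bound $WS$ on the optimal value $RP$ goes back to Madansky [5]. Birge [1] improved it by pairing each scenario with a reference scenario. Sandıkçı, Kong and Schaefer [11] passed from pairs to groups and obtained a hierarchy of bounds.

Multistage versions were developed in [6,7,12,13]; see [9] for a recent survey. Maggioni, Allevi and Bertocchi [7] place $R$ reference scenarios in every subproblem, together with $k$ of the $K$ other scenarios. Their main result [7, Theorem 3.1] is that the resulting averages satisfy

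$$WS\le MEGSO(1,R)\le\dots\le MEGSO(K,R)=RP .$$

Their proof compares each group with its subgroups, sums over all groups and matches binomial coefficients. A separate argument gives the first inequality. The shortest earlier route known to us uses the refinement chains of Maggioni and Pflug [8], reviewed in [4, Section 2.2]. It rests on concavity of the optimal value in the probability measure, and it requires weights linking consecutive levels to be supplied and checked.

We prove the chain without any computation linking two levels. A single random ordering of the scenarios produces all its terms, including $WS$ and $RP$, as values of one decision problem under less and less information. For finitely many scenarios with positive probabilities, we show that:

1. the chain in $k$ holds as stated in [7], with no assumption of linearity, convexity, feasibility or attainment;
2. for $k<K$, making one more scenario a reference scenario is guaranteed not to lower the bound if and only if $k=1$, or $k=K-1$, or the remaining non-reference scenarios are equally likely.

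The second result corrects [7, Theorem 3.2], which asserts monotonicity in $R$ without restriction. It is not needed for the first.

Both ingredients of the proof are classical. That information cannot hurt a decision maker is the easy direction of Blackwell's comparison of experiments [2], and it underlies the information relaxations of Brown, Smith and Sun [3]. We prove the form we need. Drawing one unit with probability proportional to its size, and the others uniformly, is Midzuno's sampling scheme [10]. Our contribution is to observe that this scheme, read backwards, is a flow of information whose values are exactly the bounds of [7].

Section 2 fixes the notation. Section 3 defines the bounds and proves the chain in $k$. Section 4 treats the dependence on $R$, and Section 5 concludes.

## 2 Preliminaries

Let $\mathscr S=\{1,\dots,S\}$ be the scenarios of a tree with $H$ stages. They have probabilities $\pi_s>0$, and we write $\pi(D)=\sum_{s\in D}\pi_s$. A *plan* $x=(x_s^t)$ lists a decision for every scenario $s$ and stage $t$. Its cost in scenario $s$ is

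$$f_s(x)=c^1x_s^1+\sum_{t=2}^H c_s^tx_s^t .$$

For $D\subseteq\mathscr S$, let $X(D)$ be the set of plans that satisfy, for all $s,s'\in D$,

$$
\begin{aligned}
&Ax_s^1=h^1,\qquad T_s^{t-1}x_s^{t-1}+W_s^tx_s^t=h_s^t\quad(t=2,\dots,H),\\
&x_s^t\in\mathbb R_+^{n_t-d_t}\times\mathbb N^{d_t}\quad(t=1,\dots,H),\\
&x_s^t=x_{s'}^t\quad\text{whenever $s$ and $s'$ pass through the same node at stage $t$.}
\end{aligned}
$$

Decisions for scenarios outside $D$ are unconstrained. The only property of this model needed for the bounds is that more scenarios impose more constraints:

$$D\subseteq D'\quad\Longrightarrow\quad X(D')\subseteq X(D). \tag{1}$$

For a probability vector $\mu$ on $\mathscr S$, put

$$v(\mu)=\inf\Big\{\sum_s\mu(s)f_s(x):\ x\in X(\operatorname{supp}\mu)\Big\}.$$

As usual $\inf\emptyset=+\infty$, and a sum with a term $+\infty$ equals $+\infty$. With $\delta_s$ the unit mass at $s$, the optimal value and the wait-and-see value are

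$$RP=v(\pi),\qquad WS=\sum_s\pi_s\,v(\delta_s).$$

## 3 Lower Bounds from Group Subproblems

Fix $1\le R<S$. Let $\mathscr R=\{1,\dots,R\}$ be the set of reference scenarios, and put $\mathscr K=\mathscr S\setminus\mathscr R$, $K=S-R$ and $q=\pi(\mathscr K)$. For a group $\Psi\subseteq\mathscr K$ of size $k\ge1$, define

$$
\mu_\Psi(s)=\begin{cases}\pi_s,& s\in\mathscr R,\\ q\,\pi_s/\pi(\Psi),& s\in\Psi,\\ 0,&\text{otherwise,}\end{cases}
\qquad\qquad
w(\Psi)=\frac{\pi(\Psi)}{q\binom{K-1}{k-1}} .
$$

The entries of $\mu_\Psi$ sum to one, and the scenarios in its support share their first-stage decision. Hence $v(\mu_\Psi)$ is the value of the group subproblem $MGR(\Psi,R)$ of [7, (8)]. The *Multistage Expected value of the Group Subproblem Objective* [7, (9)] is

$$MEGSO(k,R)=\sum_{\Psi\subseteq\mathscr K,\ |\Psi|=k}w(\Psi)\,v(\mu_\Psi).$$

### 3.1 Monotonicity in the group size

Let $J$ be a random scenario and let $Y$, a *signal*, be a random variable on the same finite probability space. Outcomes of probability zero are discarded. The best expected cost of a decision maker who sees $Y$ before the first stage is

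$$V(Y)=\sum_y P(Y=y)\;v\big(P(J=\cdot\mid Y=y)\big).$$

**Lemma 3.1** *If $Y'=\varphi(Y)$ for some function $\varphi$, then $V(Y)\le V(Y')$.*

*Proof* A *rule* for $Y$ assigns to each value $y$ a plan $x(y)\in X(D_y)$, where $D_y$ is the set of scenarios possible given $Y=y$. These plans are chosen separately, so $V(Y)$ is the infimum of $E\,f_J(x(Y))$ over all rules. A scenario possible given $Y=y$ is also possible given $Y'=\varphi(y)$. By (1), every rule $x'$ for $Y'$ therefore gives a rule $x'\circ\varphi$ for $Y$, with the same cost. □

**Theorem 3.1** *For every $1\le R<S$,*

$$WS\le MEGSO(1,R)\le MEGSO(2,R)\le\dots\le MEGSO(K,R)=RP .$$

*Proof* Draw $\sigma_1\in\mathscr K$ with probabilities $\pi_i/q$, and list the rest of $\mathscr K$ in uniformly random order as $\sigma_2,\dots,\sigma_K$. By an independent draw, set $J=r$ with probability $\pi_r$ for each $r\in\mathscr R$, and $J=\sigma_1$ with the remaining probability $q$. Then $J$ has law $\pi$. Consider the signals

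$$Y_0=(J,\sigma_1,\dots,\sigma_K),\qquad Y_k=(\sigma_{k+1},\dots,\sigma_K)\quad(1\le k\le K).$$

Each is a function of the one before, so

$$V(Y_0)\le V(Y_1)\le\dots\le V(Y_K).$$

Since $Y_0$ reveals $J$ and $Y_K$ is empty, $V(Y_0)=WS$ and $V(Y_K)=RP$.

For $k\ge1$, the signal $Y_k$ amounts to the set $G_k=\{\sigma_1,\dots,\sigma_k\}$ together with an ordering of $\mathscr K\setminus G_k$. Given $G_k$, that ordering is uniform and independent of $J$, so $V(Y_k)=V(G_k)$. For $|\Psi|=k$ and $i\in\Psi$,

$$P(\sigma_1=i,\ G_k=\Psi)=\frac{\pi_i}{q}\cdot\frac1{\binom{K-1}{k-1}}=w(\Psi)\,\frac{\pi_i}{\pi(\Psi)} . \tag{2}$$

Thus $G_k=\Psi$ has probability $w(\Psi)$, and given this event $J$ has law $\mu_\Psi$. That is, $V(G_k)=MEGSO(k,R)$. □

### 3.2 Comparison with earlier proofs

Lemma 3.1 plays the role that concavity of $v$ plays in [8], and the two are equally elementary. The saving lies in what comes next. To obtain Theorem 3.1 from concavity level by level, one has to find and verify the identities

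$$
\mu_\Phi=\sum_{\Psi\subset\Phi}\frac{\pi(\Psi)}{k\,\pi(\Phi)}\,\mu_\Psi,\qquad
\sum_{\Phi\supset\Psi}w(\Phi)\frac{\pi(\Psi)}{k\,\pi(\Phi)}=w(\Psi),\qquad
\sum_{i\in\mathscr K}w(\{i\})\,\mu_{\{i\}}=\pi ,
$$

where $|\Psi|=k$ and $|\Phi|=k+1$. They correspond to Lemma 3.1 of [7] and to steps (ii) and (i) of the proof of its Theorem 3.1.

None of these identities is used above. The only computation is (2), which concerns a single $k$ and is read off from the way $\sigma$ is drawn. It also explains the definitions: $w(\Psi)$ is the probability that $\Psi$ survives the disclosure of $K-k$ wrong scenarios, and $\mu_\Psi$ is the resulting posterior.

## 4 Dependence on the Number of Reference Scenarios

Theorem 3.2 of [7] states that $MEGSO(k,R)$ is always nondecreasing in $R$. In that generality the statement is false.

**Example 4.1** Choose $u\in[0,1]$ at the first stage. At the second stage, in scenario $s$, a variable $y_s$ with unit cost $c_s$ must satisfy $y_s=u$. With a slack variable for $u\le1$, this is a linear program of the form in Section 2, and

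$$v(\mu)=\min\Big\{0,\ \sum_s\mu(s)c_s\Big\}. \tag{3}$$

Scenarios with equal costs can be made distinct by adding a second-stage variable $z_s=s$ of zero cost. Take

$$\pi=\tfrac16(1,1,1,1,2),\qquad c=(0,6,-6,-6,3),\qquad k=2 .$$

For both $R=1$ and $R=2$, the only group with nonzero value is $\{3,4\}$. For $R=1$ it has value $-5$ and weight $2/15$. For $R=2$ it has value $-3$ and weight $1/4$. Hence

$$MEGSO(2,1)=-\tfrac23>-\tfrac34=MEGSO(2,2).$$

The step that fails in [7] is equation (30), which rewrites subproblems with $R$ reference scenarios in terms of differently weighted subproblems with $R+1$. In this example its two sides are $-5/3$ and $-2$.

The construction of Section 3 yields the correct statement.

**Theorem 4.1** *Fix $\pi$, $R$ and $1\le k\le K-1$, where $K=S-R$. The inequality*

$$MEGSO(k,R)\le MEGSO(k,R+1) \tag{4}$$

*holds for every program with scenario probabilities $\pi$ if and only if $k=1$, or $k=K-1$, or $\pi_{R+2}=\dots=\pi_S$. In every other case it fails for a two-stage linear program with a nonempty bounded feasible set.*

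*Proof* Put $a=R+1$. Let $\mathscr K'=\mathscr K\setminus\{a\}$, $q'$, $w'$ and $\mu'$ be the objects of Section 3 for $R+1$ reference scenarios. There are three cases.

(i) *Suppose $k=K-1$.* The right side of (4) is $RP$, so Theorem 3.1 applies.

(ii) *Suppose $k=1$ or $\pi$ is constant on $\mathscr K'$.* Take $\sigma$, $J$ and $G=G_k$ from the proof of Theorem 3.1. If $a\notin G$, put $G'=G$. Otherwise form $G'$ by replacing $a$ with an element $j\in\mathscr K\setminus G$, drawn afresh with probability proportional to $\pi_j$. Given $G$, the set $G'$ is independent of $J$. Hence, by Lemma 3.1,

$$MEGSO(k,R)=V(G)=V\big((G,G')\big)\le V(G').$$

We use two facts:

- given $\sigma_1=i\ne a$, the set $G'$ is uniform among the $k$-subsets of $\mathscr K'$ containing $i$;
- given $\sigma_1=a$, the set $G'$ has law $w'$.

For $k=1$, both restate the definition of $G'$. If $\pi$ is constant on $\mathscr K'$, both hold because the construction is invariant under permutations of $\mathscr K'$ and $w'$ is uniform. Together they give, for every $k$-subset $B$ of $\mathscr K'$ and every $i\in\mathscr K$,

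$$P(\sigma_1=i,\ G'=B)=w'(B)\,\frac{\mu'_B(i)}{q}.$$

Now $\sum_{i\in\mathscr K}\mu'_B(i)=\pi_a+q'=q$. So $G'=B$ has probability $w'(B)$, and given this event $J$ has law $\mu'_B$. Thus $V(G')=MEGSO(k,R+1)$, which proves (4).

(iii) *Suppose $2\le k\le K-2$ and $\pi$ is not constant on $\mathscr K'$.* Let $B$ consist of $k$ least likely scenarios of $\mathscr K'$. Then

$$\frac{\pi(B)}{q'}<\frac{k}{K-1}. \tag{5}$$

Use the program of Example 4.1, with costs defined by

$$\pi_sc_s=\begin{cases}0,&s\in\mathscr R,\\-1,&s\in B,\\k-1,&s\in\mathscr K\setminus B.\end{cases}$$

Every $k$-subset $\Psi\ne B$ of $\mathscr K$ contains an element outside $B$ and at most $k-1$ elements of $B$, so $\sum_{s\in\Psi}\pi_sc_s\ge0$. By (3), only $B$ contributes to $MEGSO(k,R)$, and

$$MEGSO(k,R)=-\frac{k}{\binom{K-1}{k-1}} .$$

All terms of $MEGSO(k,R+1)$ are nonpositive. Keeping only the term of $B$, and using (5) and $k\ge2$, we get

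$$
MEGSO(k,R+1)\le\frac{(k-1)\,\pi(B)/q'-k}{\binom{K-2}{k-1}}
<-\frac{k\,(K-k)}{(K-1)\binom{K-2}{k-1}}
=-\frac{k}{\binom{K-1}{k-1}} .
$$

So (4) fails. □

In particular, the chain

$$MEGSO(k,1)\le MEGSO(k,2)\le\dots\le MEGSO(k,S-k)=RP$$

is valid for $k=1$ with arbitrary probabilities, and for every $1\le k<S$ when the scenarios are equally likely.

## 5 Conclusions

The bound $MEGSO(k,R)$ is the optimal expected cost after $K-k$ wrong scenarios have been disclosed by the procedure of Section 3. This identification gives the whole chain from $WS$ to $RP$ at once. Only property (1) is used, so the proof covers arbitrary real-valued costs and arbitrary scenario constraints on a finite tree.

Enlarging the groups therefore never weakens the bound. Adding a reference scenario can weaken it when the probabilities are unequal, and Theorem 4.1 says exactly when this is possible.
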